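\documentclass[review,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asu}{Assumption}
\newtheorem{col}{Corollary}
\newtheorem{propo}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{nota}{Notation}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\F}{\mathscr{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{The sharp bound for robust global pinning synchronization of dissipative nodes on time-varying directed networks with identity inner coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how strong the coupling must be to guarantee that a directed network is pinned globally to a trajectory of its nodes. The nodes are dissipative and $C^1$, the inner coupling is the identity, and the weights are nonnegative. The trajectory is typical for an ergodic measure, so it may be chaotic. Strength is measured by the decay rate of scalar consensus on the same network. The sharp bound is the infimum of the growth rates of convex Lyapunov functions along the trajectory. Above it, every network synchronizes, also under small linear mismatch between the nodes. No positive rate below it suffices: some finite network with a single controller, time-varying and possibly unbounded weights, and arbitrarily small mismatch fails to synchronize. For identical nodes and constant, strongly connected coupling, we find the worst-case weighted error exactly, and the same number is the threshold for synchronization that is uniform over networks.
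\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic question about a complex network is how much coupling it needs to synchronize. For pinning control, the general model is
\begin{align}\label{general}
\dot z^i(t)=\F(z^i(t))+\sum_{j\ne i}w_{ij}(t)\Gamma[z^j(t)-z^i(t)]+w_{i0}(t)\Gamma[s(t)-z^i(t)],
\end{align}
where $z^i\in\R^n$, $i,j=1,\cdots,m$, the weights $w_{ij}$ and the pinning gains $w_{i0}$ are nonnegative, and the target solves $\dot s=\F(s)$. Throughout, $\Gamma=I_n$.

Two kinds of answers are known. In \cite{PC,Sorrentino}, linearization gives a local criterion, which compares an eigenvalue of the network with the largest Lyapunov exponent of the target. In \cite{LAJ}, a criterion of this kind was proved for coupled maps with time-varying weights. In \cite{WuChua,LuChen,CLL}, quadratic Lyapunov functions give global criteria, under what is now called the QUAD condition. The first kind says nothing about large errors, and the second is only sufficient.

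In \cite{LLC}, Lu, Liu and Chen recall an example in which the proved coupling strength is $0.7$ and the observed one is $0.06$, and they report that a sharp bound was considered too difficult to prove. They turn to adaptive, hence time-varying, weights on directed graphs, and analyze them with a left eigenvector and a generalized QUAD condition.

In this paper, we find the sharp bound for the pinning model, in the sense of the worst case over networks. We attach to the node and its target a number $\Lambda^*$, the \emph{convex exponent}, which lies between the Lyapunov exponent and the QUAD constant. We attach to the network its \emph{pinning rate} $\lambda$, which for constant weights is the smallest real eigenvalue of the pinned Laplacian. For dissipative $C^1$ nodes, any ergodic measure and almost every target, we prove the following.
\begin{itemize}
\item If $\lambda>\Lambda^*$, the network synchronizes globally. A small linear mismatch between the nodes is tolerated, and the tolerance is independent of the size of the network (Theorem \ref{above}).
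\item If $0<c<\Lambda^*$, some finite time-varying network with $\lambda\ge c$, one controller and arbitrarily small mismatch fails to synchronize (Theorem \ref{below}, the main result).
\item For identical nodes and constant, strongly connected coupling of rate $c>0$, the worst-case amplification over time $T$ of the error, weighted by the left eigenvector, is $e^{(\Lambda^*-c)T+o(T)}$ on an absorbing ball (Theorem \ref{fixed} gives its exact value).
\end{itemize}

The compatibility of convex sets and convex functions with diffusive coupling is classical, see \cite{Weinberger}, and \cite{SPJ,MD} for networks. In \cite{AS}, non-Euclidean norms were combined with Laplacian eigenvalues to give sufficient conditions, also for Dirichlet boundary values, which correspond to pinning. Theorem \ref{above} follows these ideas. For linear inclusions, convex Lyapunov functions are known to be necessary \cite{MP}, and long transients can be closed up into periodic products \cite{BW}. Theorem \ref{below} has a similar purpose, but there is no superposition here, and a fixed number of nodes must sustain the error along a target that need never repeat. We know of no earlier exact global threshold for a general nonlinear node and a chaotic target.

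\section{Basic concepts and the convex exponent}

We first fix the class of nodes. The Euclidean norm is denoted by $|\cdot|$.

\begin{asu}\label{diss}
$\F:\R^n\to\R^n$ is $C^1$, and there are $R,\kappa>0$ such that $z^T\F(z)\le-\kappa|z|^2$ for $|z|\ge R$.
\end{asu}

This assumption is in force throughout. It is enough that it holds after an affine change of coordinates, as it does for the Lorenz system.

\begin{nota}
Let $K=\{|z|\le R\}$, let $\phi_t$ be the flow of $\F$, and let $L_0$ bound $\|D\F\|$ on $\{|z|\le2R\}$. A target is written $s(t)=\phi_t(s)$ with $s\in K$. We fix an ergodic invariant probability measure $\nu$ on $K$, with support $S$ and largest Lyapunov exponent $\Lambda$. Each $\phi_t$ is a homeomorphism of $S$, and $S$ lies in the interior of $K$. ``Almost every'' refers to $\nu$.
\end{nota}

We study (\ref{general}) with a linear mismatch that leaves the target a solution:
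\begin{align}\label{model}
\dot z^i=\F(z^i)+\sum_{j\ne i}w_{ij}(t)[z^j-z^i]+w_{i0}(t)[s(t)-z^i]+E_i(t)[z^i-s(t)].
\end{align}
The weights and the matrices $E_i$ are piecewise continuous and bounded on bounded intervals. The \emph{mismatch} is $\sup_{i,t}\|E_i(t)\|$, and the errors are $x^i(t)=z^i(t)-s(t)$.

\begin{defi}
Write the scalar system
\begin{align}\label{scalar}
\dot r_i=\sum_{j\ne i}w_{ij}(t)[r_j-r_i]-w_{i0}(t)r_i,\qquad r_i(0)=1,
\end{align}
as $\dot r=W(t)r$, with transition matrix $\Psi(t,t_0)$. The \emph{pinning rate} is
\[
\lambda=-\limsup_{t\to\infty}\frac1t\log\max_i r_i(t).
\]
\end{defi}

The entries of $\Psi$ are nonnegative, every $r_i(t)$ is positive, and $\max_ir_i(t)$ is nonincreasing. For constant weights, $-\lambda$ is the Perron eigenvalue of $W$.

\begin{defi}\label{convex}
The \emph{convex exponent} $\Lambda^*(s)$ is the infimum of the numbers $c$ for which there are a constant $C$ and a function $V:[0,\infty)\times K\to[0,\infty]$, convex in its second variable, such that
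\begin{gather*}
V(t,z)\ge|z-s(t)|,\qquad V(0,z)\le C|z-s|,\\
V(t+u,\phi_u(z))\le e^{cu}V(t,z)\qquad(t,u\ge0,\ z\in K).
\end{gather*}
\end{defi}

There is a dual description. An \emph{averaging tree} of length $T$ consists of times $0=t_0<\cdots<t_q=T$ and a finite rooted tree with all leaves at level $0$ and the root at level $q$. Every leaf $u$ carries a point $z_u\in K$. A vertex $v$ at level $k\ge1$ carries
\[
z_v=\sum_{u\text{ child of }v}a_{vu}\,\phi_{t_k-t_{k-1}}(z_u),\qquad a_{vu}>0,\quad\sum_ua_{vu}=1.
\]
Extra times can always be inserted, using vertices with one child. Let $p_v$ be the product of the coefficients on the path from $v$ to the root, and put
\begin{align}\label{gain}
G(s,T)=\sup\frac{|z_{\rm root}-s(T)|}{\sum_{u\text{ leaf}}p_u|z_u-s|},
\end{align}
the supremum being over trees of length $T$ with nonzero denominator.

We need two results from ergodic theory.

\begin{propo}\label{erg}
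(i) (see \cite{PS}) For all $h>0$ outside a countable set, $\nu$ is ergodic for each of the maps $\phi_h,\phi_{2h},\cdots$. We call such $h$ admissible.

(ii) (see \cite{Kingman}) If $\sigma$ is ergodic and the bounded measurable functions $a_k$ satisfy $a_{k+l}\le a_k+a_l\circ\sigma^k$, then $a_k/k\to\lim_k\frac1k\int a_k\,d\nu$ almost everywhere.
\end{propo}

\begin{propo}\label{dual}
For every $s\in K$, $\Lambda^*(s)=\limsup_{T\to\infty}\frac1T\log G(s,T)$. For almost every $s$, this is a limit and equals the constant
\[
\Lambda^*=\lim_{T\to\infty}\frac1T\int\log G(s,T)\,d\nu(s).
\]
Moreover, $\Lambda\le\Lambda^*\le c_Q$ for every constant $c_Q$ such that, for some positive definite $P$, the QUAD inequality
\begin{align}\label{quad}
[z-z']^TP[\F(z)-\F(z')]\le c_Q[z-z']^TP[z-z']
\end{align}
holds on $K$.
\end{propo}

\begin{proof}
If $V$ is as in Definition \ref{convex}, Jensen's inequality at each vertex gives $G(s,T)\le Ce^{cT}$. Conversely, suppose this bound holds for all $T$. Let $\hat V(0,z)=|z-s|$, and let $\hat V(t,z)$ be the infimum of the denominator in (\ref{gain}) over all trees of length $t$ with root $z$, with $\inf\emptyset=\infty$. Two trees can be given the same times and merged at the root, so $\hat V(t,\cdot)$ is convex. A tree can be prolonged by the flow, so $\hat V$ is nonincreasing along solutions. Hence $V=Ce^{ct}\hat V$ satisfies Definition \ref{convex}.

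Clearly $e^{-L_0T}\le G(s,T)\le e^{L_0T}$, and $G(\cdot,T)$ is lower semicontinuous. Cutting a tree at time $T$ gives $G(s,T+T')\le G(s,T)G(s(T),T')$. Proposition \ref{erg} gives the limits along the multiples of an admissible $h$, and these inequalities extend them to all $T$. Trees with one leaf near $s\in S$ give $G(s,T)\ge\|D\phi_T(s)\|$, so $\Lambda\le\Lambda^*$. Under (\ref{quad}), a multiple of $|P^{1/2}[z-s(t)]|$ satisfies Definition \ref{convex} with $c=c_Q$.
\end{proof}

\begin{rem}
The function $\hat V$ arises from $|z-s|$ by alternately transporting it with the flow and taking its convex envelope. Thus $\Lambda^*$ is defined by a construction in the state space of one node.
\end{rem}

\section{Global synchronization analysis above the bound}

In this section, we show that $\Lambda^*$ can replace the QUAD constant, whatever the weights are.

\begin{thm}\label{above}
For every $c>\Lambda^*$ there is $\varepsilon>0$ such that the following holds for almost every $s$. For every network (\ref{model}) with mismatch at most $\varepsilon$ and every solution, there is $C$ with
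\[
|z^i(t)-s(t)|\le Ce^{ct}r_i(t),\qquad t\ge0,\quad i=1,\cdots,m.
\]
In particular, all solutions converge to the target exponentially if $\lambda>c$. For identical nodes, $\lambda>\Lambda^*$ suffices.
\end{thm}

The proof rests on one lemma. Put $\mathbf x=[|x^1|,\cdots,|x^m|]^T$.

\begin{lem}\label{window}
Let the mismatch be at most $\varepsilon<\kappa/2$. Every solution enters $K^m$ in finite time and stays there. If it is in $K^m$ at time $t_0$, then, componentwise,
\[
\mathbf x(t_0+T)\le\big[G(s(t_0),T)+e^{L_0T}(e^{\varepsilon T}-1)\big]\Psi(t_0+T,t_0)\mathbf x(t_0).
\]
\end{lem}

\begin{proof}
If $z^i$ has the largest norm among the nodes and $|z^i|\ge R$, then $(z^i)^T\dot z^i\le-(\kappa-2\varepsilon)|z^i|^2$. This proves the first claim.

Let $\bar z$ be the solution with the same data at $t_0$ and no mismatch, and regard the target as node $0$. Divide $[t_0,t_0+T]$ into short intervals. On each of them, first apply the flow to all nodes, and then apply the stochastic transition matrix of the coupling alone. This Lie--Trotter scheme converges to $\bar z$. Its value at node $i$ is the root of an averaging tree, in which the leaves coming from node $j\ge1$ have total weight $\Psi_{ij}(t_0+T,t_0)$ and the other leaves carry $s(t_0)$. Hence the estimate holds for $\bar z$ with the factor $G(s(t_0),T)$.

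Let $\mathbf d$ have the entries $|z^i-\bar z^i|$. The upper Dini derivatives satisfy
\[
D^+\mathbf x\le[(L_0+\varepsilon)I+W]\mathbf x,\qquad D^+\mathbf d\le[L_0I+W]\mathbf d+\varepsilon\mathbf x.
\]
The off-diagonal entries of $W$ are nonnegative, so comparison gives $\mathbf d(t_0+T)\le e^{L_0T}(e^{\varepsilon T}-1)\Psi(t_0+T,t_0)\mathbf x(t_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{above}]
By Proposition \ref{dual}, we can choose an admissible $T$ and then $\varepsilon<\kappa/2$ such that $\gamma(s)=G(s,T)+e^{L_0T}(e^{\varepsilon T}-1)$ satisfies $\int\log\gamma\,d\nu<cT$. By Birkhoff's theorem, $\prod_{j<k}\gamma(s(jT))=O(e^{ckT})$ for almost every $s$. This set of targets does not depend on the network.

A solution is in $K^m$ at some time $k_0T$, and $\mathbf x(k_0T)$ is bounded by a multiple of the positive vector $r(k_0T)$. Repeated use of Lemma \ref{window} proves the estimate at the later multiples of $T$. One more use covers the times between them.
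\end{proof}

\begin{col}\label{adaptive}
For almost every $s$, the following holds for identical nodes. Suppose that $\Theta$ is a constant positive diagonal matrix and that, along a solution,
\[
\Theta W(t)+W(t)^T\Theta\le-2a(t)\Theta,\qquad\liminf_{t\to\infty}\frac1t\int_0^ta(u)\,du>\Lambda^*.
\]
Then this solution converges to the target exponentially.
\end{col}

Indeed, differentiating $r^T\Theta r$ gives $\lambda>\Lambda^*$. The weights may be produced by any adaptive law, since the set of targets does not depend on them.

\section{Loss of synchronization with a single controller below the bound}

In this section, we prove that no smaller positive number can replace $\Lambda^*$.

\begin{thm}\label{below}
Let $0<c<\Lambda^*$ and $\varepsilon>0$. There is an integer $m$ such that, for almost every $s$, some network (\ref{model}) with $m$ nodes has the following properties. Only node $1$ is pinned, the weights are piecewise constant (and possibly unbounded as $t\to\infty$), the pinning rate is at least $c$, the mismatch is at most $\varepsilon$, and some solution satisfies
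\[
\liminf_{T\to\infty}\frac1T\int_0^T\max_i|z^i(t)-s(t)|\,dt>0.
\]
\end{thm}

We give three lemmas. The first passes to discrete time. The second finds errors that can be sustained from the infinite past against pinning. The third sustains them with a bounded number of nodes.

For $h>0$, put
\[
\sigma=\phi_h,\qquad f_s(y)=\phi_h(s+y)-\phi_h(s),\qquad\eta=\varepsilon h/30.
\]

\begin{lem}\label{discrete}
For all small $h$, the following holds. For every $s\in S$ and every averaging tree of length $h$, there are a random vector $Y$ with finitely many values in $K-s$ and a vector $\zeta$ with $|\zeta|\le\eta$, such that
\[
z_{\rm root}-\sigma s=\E\big[f_s(Y)+|Y|\zeta\big],\qquad\E\,U(Y)\le\sum_{u\text{ leaf}}p_uU(z_u-s)
\]
for every convex $U:\R^n\to[0,\infty]$.
\end{lem}

\begin{proof}
Choose a leaf at random with the probabilities $p_u$, and let $v_k$ be its ancestor at level $k$. For $t_k\le t<t_{k+1}$, put
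\[
X(t)=\phi_{t-t_k}(z_{v_k})-s(t),\qquad Y(t)=\E[X(0)\mid v_k].
\]
Let $Y$ be $Y(t)$ at an independent uniform time in $[0,h)$. Then $Y\in K-s$ and $\E Y=\E X(0)$, and the inequality for $U$ is Jensen's.

Between the times $t_k$, we have $\dot X=\mathscr H(t,X)$, where $\mathscr H(t,x)=\F(s(t)+x)-\F(s(t))$. At these times, $X$ and $Y$ are both replaced by their conditional expectations given the next ancestor. So $\E X$ has no jumps, and $\E|X(t)-Y(t)|$ has no upward jumps. Therefore
\[
z_{\rm root}-\sigma s=\E Y+\int_0^h\E\mathscr H(t,X(t))\,dt,
\]
and $\Delta=\sup_t\E|X(t)-Y(t)|$ satisfies $\Delta\le L_0h(\Delta+\E|Y|)$. Thus $\Delta\le2L_0h\,\E|Y|$ for small $h$.

Since $D\F$ is uniformly continuous on bounded sets,
\[
\mathscr H(t,y)=\mathscr H(0,y)+o(1)|y|,\qquad f_s(y)=y+h\mathscr H(0,y)+o(h)|y|
\]
as $h\to0$, uniformly in $s\in S$, $y\in K-s$ and $t\le h$. Hence $|z_{\rm root}-\sigma s-\E f_s(Y)|\le o(h)\E|Y|$, uniformly over trees. This gives $\zeta$.
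\end{proof}

Fix an admissible $h$ for which Lemma \ref{discrete} holds, $L_0h\le1/10$ and $\eta\le1/100$. Fix $c_1\in(c,\Lambda^*)$, and put $\beta=e^{c_1h}>1$.

Let $J_s=D\phi_h(s)$. Choose $\rho_0>0$ such that, for $s\in S$ and $|y|\le2\rho_0$, we have $y\in K-s$ and $|f_s(y)-J_sy|\le\eta|y|$. Interpolating with a radial cutoff gives a map $\tilde f_s(y)$, continuous in $(s,y)$, which equals $J_sy$ for $|y|\le\rho_0$ and satisfies $|\tilde f_s(y)-f_s(y)|\le\eta|y|$ on $K-s$. We write
\[
y\to_sx\qquad\text{if}\qquad y\in K-s\ \text{ and }\ |x-\tilde f_s(y)|\le2\eta|y|.
\]
For $y\in K-s$, this relation is implied by $|x-f_s(y)|\le\eta|y|$. It implies $|x-f_s(y)|\le3\eta|y|$ and $|x|\le2|y|$.

Define $U_l:S\times\R^n\to[0,\infty]$ by $U_0(s,x)=|x|$ and
\begin{align}\label{dp}
U_{l+1}(\sigma s,x)=|x|+\beta\inf\Big\{\sum_aq_aU_l(s,y_a):\ x=\sum_aq_ax_a,\ y_a\to_sx_a\Big\},
\end{align}
where $(q_a)$ is a finite probability vector and $0\cdot\infty=0$. This is a backward, convexified version of the sums used in converse Lyapunov theory \cite{Massera}.

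Each $U_l$ is convex in $x$, vanishes at $x=0$, and satisfies $|x|\le U_l\le U_{l+1}$. By Carath\'eodory's theorem, $n+2$ terms suffice in (\ref{dp}), so the infimum is over a compact set. By induction, it is attained and $U_l$ is lower semicontinuous in $(s,x)$. For an increasing sequence of lower semicontinuous functions on a compact set, the minima converge to the minimum of the limit. Hence $U=\sup_lU_l$ satisfies (\ref{dp}) with $U$ on both sides, and a finite infimum is attained with $n+2$ terms. Put
\[
A(s)=\{x:U(s,x)<\infty\}\subset\{|x|\le4R\}.
\]

\begin{lem}\label{nontrivial}
The set of $s$ with $A(s)\ne\{0\}$ has positive measure.
\end{lem}

\begin{proof}
Let $\mu_l(s)=\inf_{x\ne0}U_l(s,x)/|x|\ge1$. If $y\to_sx$, then
\[
U_{l+1}(\sigma s,x)\le|x|+\beta U_l(s,y)\le[\beta+2/\mu_l(s)]\,U_l(s,y).
\]
By Lemma \ref{discrete} and convexity, every tree of length $h$ satisfies
\[
U_{l+1}(\sigma s,z_{\rm root}-\sigma s)\le[\beta+2/\mu_l(s)]\sum_up_uU_l(s,z_u-s).
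\]
Cut a tree of length $Nh$ at the multiples of $h$, and use $U_{\min(k,l)}$ at time $kh$. Since $U_l\le U_{l+1}$, we get
\[
G(s,Nh)\le(\beta+2)^l\prod_{k=l}^{N-1}\big[\beta+2/\mu_l(\sigma^ks)\big].
\]
Taking logarithms, integrating and letting $N\to\infty$ gives
\begin{align}\label{massera}
h\Lambda^*\le\int\log[\beta+2/\mu_l]\,d\nu\qquad\text{for every }l.
\end{align}

Suppose the lemma is false. We show that $\mu_l\to\infty$ almost everywhere. Then (\ref{massera}) gives $\Lambda^*\le c_1$, a contradiction.

We work on a $\sigma$-invariant set of full measure on which $A(s)=\{0\}$. There, for every $C\ge0$,
\begin{align}\label{shrink}
\text{the compact sets }\{x:U_l(s,x)\le C\}\text{ decrease to }\{0\}.
\end{align}
Define norms by $N_0(s,x)=|x|$ and $N_{l+1}(\sigma s,x)=|x|+\beta g_{l,s}(x)$, where $g_{l,s}$ is the norm whose unit ball is
\[
\mathrm{conv}\{x:\ |x-J_sy|\le2\eta|y|\text{ for some }y\text{ with }N_l(s,y)\le1\}.
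\]
We prove two claims by induction on $l$. Both are clear for $l=0$.

(a) \emph{If $N_l(s,x)\le\rho_0$, then $U_l(s,x)\le N_l(s,x)$.} Let $N_{l+1}(\sigma s,x)\le\rho_0$. Then $x$ is a convex combination of points $x_a$ with $|x_a-J_sy_a|\le2\eta|y_a|$ and $|y_a|\le N_l(s,y_a)\le g_{l,s}(x)\le\rho_0$. Hence $y_a\to_sx_a$ and $U_l(s,y_a)\le g_{l,s}(x)$. Now (\ref{dp}) gives the claim for $l+1$.

(b) \emph{For given $s$ and $l$, we have $U_k(s,\cdot)\ge N_l(s,\cdot)$ for all large $k$.} Let $y\to_sx$. If $|y|\le\rho_0$, then $g_{l,s}(x)\le N_l(s,y)\le U_k(s,y)$ for large $k$. On the set $|y|\ge\rho_0$, $U_k(s,y)$ tends to infinity uniformly by (\ref{shrink}), while $g_{l,s}(x)$ is bounded. So for large $k$, $g_{l,s}(x)\le U_k(s,y)$ whenever $y\to_sx$. By (\ref{dp}) and the convexity of $g_{l,s}$, $U_{k+1}(\sigma s,\cdot)\ge N_{l+1}(\sigma s,\cdot)$.

By (a) and (\ref{shrink}), the balls $\{N_l(s,\cdot)\le\rho_0\}$ shrink to $\{0\}$, so $\min_{|x|=1}N_l(s,x)\to\infty$. By (b), $\mu_k(s)\to\infty$.
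\end{proof}

\begin{lem}\label{plan}
There are an integer $m_1$ and a number $M>0$ such that, for almost every $s$, with $s_k=\sigma^ks$, there exist vectors $x_k^i$, $1\le i\le m_1$, $k\ge0$, and nonnegative $m_1\times m_1$ matrices $B_k$ with row sums at most one, satisfying:
\begin{itemize}
\item[(i)] $y_k^i=\sum_j(B_k)_{ij}x_k^j$ lies in $K-s_k$, and $|x_{k+1}^i-f_{s_k}(y_k^i)|\le5\eta|y_k^i|$;
\item[(ii)] for large $k$, all entries of $\hat r_k=B_{k-1}\cdots B_0\mathbf 1$ are at most $e^{-ckh}$;
\item[(iii)] $\max_i|x_k^i|\ge1/M$ for a set of $k$ of positive lower density.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: enclosing $A(s)$ by a bounded number of points.} Put $\tau=\eta/(4\sqrt n)$. Cover $\R^n$ by closed cones $C_1,\cdots,C_d$, in each of which any two unit vectors are within distance $\tau$. Let
\[
\rho_j(s,M)=\max\{|x|:x\in C_j,\ U(s,x)\le M\},\qquad\rho_j(s)=\sup_M\rho_j(s,M).
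\]
The first function is upper semicontinuous in $s$. Let $H_M$ be the Borel set of those $s$ for which, for every $j$,
\[
\rho_j(s,M)\ge(1-\tau)\rho_j(s)\qquad\text{and}\qquad\rho_j(s)\notin(0,1/M).
\]
These sets increase to $S$. By Lemma \ref{nontrivial}, we can choose $M$, and then an integer $l$, such that $H_M\cap\{s:A(s)\ne\{0\}\}$ has positive measure, $\nu(H_M)>1/2$, and
\begin{align}\label{choice}
[2\nu(H_M)-1]\Big[c_1-\frac{2\log M}{lh}\Big]>c.
\end{align}

For each $j$ with $\rho_j(s)>0$, choose $\xi_j\in A(s)\cap C_j$ with $|\xi_j|\ge(1-\tau)\rho_j(s)$. If $s\in H_M$, choose it with $U(s,\xi_j)\le M$. Let $\Pi(s)$ consist of the at most $2nd$ points $\xi_j\pm\eta|\xi_j|\mathbf e$, where $\mathbf e$ runs over the standard basis.

If $y\in A(s)\cap C_j$ is nonzero, then $\rho_j(s)y/|y|$ is within $2\tau\rho_j(s)\le\eta|\xi_j|/\sqrt n$ of $\xi_j$, so it lies in $\mathrm{conv}\,\Pi(s)$. Hence every $y\in A(s)$ is a nonnegative combination of points of $\Pi(s)$, whose
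\begin{align}\label{weight}
\text{total weight is at most }1,\text{ and at most }M|y|\text{ if }s\in H_M.
\end{align}

\emph{Step 2: passing from $\Pi(s_{bl})$ to $\Pi(s_{(b+1)l})$, for $b=0,1,\cdots$.} Take a point $p\in\Pi(s_{(b+1)l})$, and let $\xi$ be the point from which it was formed. Apply the equation for $U$ to $\xi$, then to each $y_a$ of positive weight, and so on, $l$ times. This gives a tree with at most $(n+2)^l$ pairs $y\to x$ at each time step. Every later $y$ is a convex combination of the points $x$ of the preceding step. The earliest points $y_u$ lie in $A(s_{bl})$, and their path weights satisfy
\begin{align}\label{leaves}
\sum_up_u|y_u|\le\beta^{-l}U(s_{(b+1)l},\xi).
\end{align}
At the last step, $\xi=\sum_aq_ax_a$. Replace each $x_a$ there by
\[
x_a+\frac{|x_a|}{\sum_{a'}q_{a'}|x_{a'}|}(p-\xi).
\]
The combination becomes $p$, and $x_a$ moves by at most $\eta|x_a|\le2\eta|y_a|$.

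Do this for every $p$ and every $b$. Let $m_1=2nd(n+2)^l$, and list the pairs from time $k$ to time $k+1$ as $(y_k^i,x_{k+1}^i)$. Let the $x_0^i$ list $\Pi(s_0)$. Fill unused places with zero vectors and zero rows. Inside a block, the rows of $B_k$ are the convex combinations just described. At $k=bl$, express each $y_u$ through $\Pi(s_{bl})$ by (\ref{weight}), and each point of $\Pi(s_{bl})$ through the $x_k^i$. This gives (i).

\emph{Step 3: the rate.} Assign to each point of $\Pi(s_{bl})$ the combination of the entries of $\hat r_{bl}$ with the coefficients that produce that point. Let $\pi_b$ be the largest of these values, or $0$ if there is none. Then $\pi_0\le1$. By (\ref{weight}), the entries of $\hat r_k$ are at most $\pi_b$ for $bl<k\le(b+1)l$, and so $\pi_{b+1}\le\pi_b$. If both $s_{bl}$ and $s_{(b+1)l}$ are in $H_M$, then (\ref{weight}) and (\ref{leaves}) give
\[
\pi_{b+1}\le M^2\beta^{-l}\pi_b.
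\]
Since $\sigma^l$ is ergodic, for almost every $s$ such $b$ have density at least $2\nu(H_M)-1$. Now (\ref{choice}) gives (ii).

Finally, for almost every $s$, a positive density of $b$ have $s_{bl}\in H_M$ and $A(s_{bl})\ne\{0\}$. Then $\mathrm{conv}\,\Pi(s_{bl})$ contains a point of norm at least $1/M$, and this point is a convex combination of the $x_{bl}^i$. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{below}]
Take the data of Lemma \ref{plan}. Call $i$ \emph{active} at step $k$ if $x_k^i\ne0$. By (i), $x_{k+1}^i=0$ exactly when $y_k^i=0$. Replace by zero the columns of $B_k$ with $x_k^j=0$ and the rows with $y_k^i=0$. This preserves (i)--(iii). By induction, $\hat r_k^i>0$ for active $i$.

The network consists of node $1$ and two groups of $m_1$ nodes. Node $1$ starts at $s$ and listens only to the target, so its error is always zero. The two groups take turns as the \emph{holder}. We arrange that, at time $kh$:
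\begin{itemize}
\item for active $i$, the $i$th node of the holder has error exactly $x_k^i$, and its value in (\ref{scalar}) is less than $2\hat r_k^i$;
\item the other nodes of the holder, and node $1$, have values at most $e^{-ckh}$ in (\ref{scalar}).
\end{itemize}
At $k=0$, this is a choice of initial data. Suppose it holds at step $k$.

On $[kh,kh+N^{-1/2}]$, pin node $1$ with gain $N$. Let the $i$th node of the other group listen to the $j$th node of the holder with weight $N(B_k)_{ij}$, and to node $1$ with weight $N[1-\sum_j(B_k)_{ij}]$. All other weights and all $E_i$ are zero. As $N\to\infty$, the error of this node at the end of the interval tends to $y_k^i$. Its scalar value tends to the corresponding combination of the holder's values, and the scalar value of node $1$ tends to zero. Hence we can choose $N=N_k\ge4/h^2$ so that the scalar inequalities for step $k+1$ hold, and the error is within $\eta|y_k^i|$ of $y_k^i$ whenever $y_k^i\ne0$.

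On the rest of $[kh,(k+1)h]$, set all weights to zero. If $y=y_k^i\ne0$, prescribe the error of the $i$th receiving node as
\[
x(t)=\phi_{t-kh}(s_k+y)-s(t)+\psi(t),
\]
where $\psi$ is affine in $t$ and is chosen so that $x(t)$ starts at the present error and ends at $x_{k+1}^i$. Then $|\psi|\le5\eta|y|$, $|\dot\psi|\le12\eta|y|/h$ and $|x(t)|\ge|y|/2$. The defect $\delta(t)=\dot x-\F(s(t)+x)+\F(s(t))$ satisfies
\[
|\delta(t)|\le|\dot\psi|+L_0|\psi|\le13\eta|y|/h\le\varepsilon|x(t)|.
\]
So this path solves (\ref{model}) with the mismatch matrix $\delta(t)x(t)^T/|x(t)|^2$, of norm at most $\varepsilon$. All other nodes have no mismatch. This completes the induction.

At time $(k+1)h$, one group has the scalar values of step $k+1$, and the other still has those of step $k$. By (ii) and the monotonicity of $\max_ir_i$, we get $\lambda\ge c$. On the second half of each step, the error of the $i$th receiving node is at least $|x_{k+1}^i|/4$. Now (iii) finishes the proof.
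\end{proof}

\begin{rem}
By Theorems \ref{above} and \ref{below}, for almost every target, $\max\{\Lambda^*,0\}$ is the infimum of those $c>0$ for which all networks with $\lambda\ge c$ synchronize globally under some common positive mismatch tolerance. In particular, it does not depend on the choice of $K$.
\end{rem}

\section{Constant weights and the left eigenvector}

Next, we take identical nodes and constant weights. Let $\mathcal N_c$ be the class of all such networks, of any size, that are strongly connected, have a single controller and have pinning rate $c>0$. Each has a positive left eigenvector $\theta$ with $\theta^TW=-c\theta^T$.

\begin{thm}\label{fixed}
For every $s\in K$ and all $c,T>0$,
\[
\sup\frac{\sum_i\theta_i|z^i(T)-s(T)|}{\sum_i\theta_i|z^i(0)-s|}=e^{-cT}G(s,T),
\]
where the supremum is over $\mathcal N_c$ and over initial states in $K^m$ with nonzero error. Hence the weighted error decays exponentially, uniformly over $\mathcal N_c$, if $c>\Lambda^*(s)$. If $c<\Lambda^*(s)$, its worst-case amplification is unbounded in $T$.
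\end{thm}

\begin{proof}
The upper bound follows from Lemma \ref{window} with $\varepsilon=0$, after multiplication by $\theta^T$.

For the lower bound, fix a tree with $D=\sum_up_u|z_u-s|>0$. By continuity, we may assume that all $t_k/T$ are rational. Take a large common denominator $N$, put $\delta=T/N$, and insert levels so that level $k$ has time $k\delta$. Prolong the root by a path up to level $2N$, and every leaf by a path down to level $-N$. Merge the vertices of level $-N$ into node $1$. The coefficients on these paths are $1$, the numbers $p_v$ are constant along them, and $p_1=1$.

Let each vertex $v$ listen to its children with the weights $a_{vu}/\delta$. Put $b=(1-c\delta)^{3N+1}$. Node $1$ listens to the vertex of level $2N$ with weight $b/\delta$ and is pinned with gain $(1-b)/\delta$. The network is strongly connected, and all diagonal entries of $W$ equal $-1/\delta$. For $v$ at level $k$, put
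\[
\theta_v=\delta\,p_v(1-c\delta)^k.
\]
Then $\sum_{v\ne u}\theta_vw_{vu}=(1-c\delta)\theta_u/\delta$ for every $u$, that is, $\theta^TW=-c\theta^T$. So the network is in $\mathcal N_c$, and $\sum_v\theta_v$ is bounded as $N\to\infty$.

We send a short pulse through it. Fix $0<\alpha<T-t_{q-1}$ and a smooth function $\chi:\R\to[0,1]$, supported in $(0,\alpha)$ and equal to $1$ on an interval $I$. For $v$ at level $k\le0$ on the path of the leaf $u$, put
\[
\hat z_v(t)=\phi_t\big(s+\chi(t-k\delta)[z_u-s]\big),\qquad t\ge0.
\]
At node $1$ this is $s(t)$, whichever leaf is used. At positive levels, put $\hat z_v(t)=s(t)$ on $[0,\delta]$ and
\begin{align}\label{shift}
\hat z_v(t+\delta)=\phi_\delta\Big(\sum_ua_{vu}\hat z_u(t)\Big),\qquad t\ge0.
\end{align}
Then (\ref{shift}) holds at every node other than node $1$. Also, a vertex of level $k$ has $\hat z_v(t)=s(t)$ when $\chi(t-k\delta)=0$. Hence the equation of node $1$ holds exactly on $[0,T]$.

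Each $\hat z_v$ is built from $\chi$ by a bounded number of fixed averages and flow maps over bounded times. So the derivatives $\dot{\hat z}_v$ are bounded and equicontinuous on $[0,T+\delta]$, uniformly in $v$ and $N$. Expanding both sides of (\ref{shift}) gives, uniformly,
\[
\dot{\hat z}_v=\F(\hat z_v)+\sum_u\frac{a_{vu}}{\delta}[\hat z_u-\hat z_v]+o(1).
\]
Let $z$ be the solution with $z(0)=\hat z(0)\in K^m$. The function $\Delta=\max_v|z^v-\hat z_v|$ satisfies $D^+\Delta\le L_0\Delta+o(1)$, so $\Delta(T)\to0$ as $N\to\infty$.

The initial weighted error tends to $D\int e^{c\tau}\chi(\tau)\,d\tau$. At time $T$, consider a level $k$ with $\tau=T-k\delta\in I$. The mean $\sum_vp_v\hat z_v(T)$ over this level is the root of the original tree with its interior times shifted by $\tau-\delta$. For large $N$, it is within $\omega(\alpha)$ of $z_{\rm root}$, where $\omega(\alpha)\to0$ as $\alpha\to0$. By the triangle inequality on each such level, the lower limit of the ratio in the theorem is at least
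\[
e^{-cT}\,\frac{\int_Ie^{c\tau}d\tau}{\int e^{c\tau}\chi(\tau)\,d\tau}\cdot\frac{|z_{\rm root}-s(T)|-\omega(\alpha)}{D}.
\]
Let $I$ increase to $(0,\alpha)$, let $\alpha\to0$, and take the supremum over trees. The last two claims follow from Proposition \ref{dual}.
\end{proof}

\section{Applications to oscillators and anti-synchronization}

As applications, we compute $\Lambda^*$ for two planar nodes, written in complex notation. Upper bounds come from Definition \ref{convex}. Lower bounds come from Theorem \ref{above}, since identical nodes can fail to synchronize only if $\lambda\le\Lambda^*$.

\begin{exa}
Consider the Stuart--Landau oscillator $\F(z)=(1+\mathrm i\omega-|z|^2)z$, $\omega\ne0$, with the target on its limit cycle $|s|=1$. Here $\Lambda=0$, and the Jacobian at the origin forces $c_Q\ge1$. With $\rho=|z|$, we have $|z-s|\le1+\rho$, so
\begin{align*}
\mathrm{Re}\big\{\overline{(z-s)}[\F(z)-\F(s)]\big\}
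&=\tfrac12(1-\rho^2)|z-s|^2-\tfrac12(1-\rho^2)^2\\
&\le\rho(1-\rho)|z-s|^2\le\tfrac14|z-s|^2.
\end{align*}
One node with pinning gain $1/4$ has the solution $z=-s(t)/2$. Therefore $\Lambda^*=1/4$.
\end{exa}

\begin{exa}
Write $z=\rho e^{\mathrm i\alpha}$. Let $\gamma>1$, $\omega>0$, and
\[
\F(z)=\big[1-\gamma+\gamma\chi(\rho)(1+\cos4\alpha)+\mathrm i\omega\big]z,
\]
where $0\le\chi\le1$ is smooth, supported in $[1/4,4]$ and equal to $1$ on $[1/2,2]$. The target is $0$, so $\Lambda=1-\gamma$. Adding (\ref{quad}) for $z=1$ and $z=\mathrm i$, with $z'=0$, gives $c_Q\ge1+\gamma$ for every $P$. The function
\[
V(z)=\rho\,v(\alpha),\qquad v(\alpha)=\exp\Big(-\frac{\gamma}{4\omega}\sin4\alpha\Big),
\]
satisfies $\dot V\le V$ along solutions.

If $\omega\ge4\gamma$, then $v''+v\ge0$, so $V$ is convex. One node with pinning gain $1$ has the periodic orbit $V=1$. Therefore $\Lambda^*=1$. Both gaps in $\Lambda\le\Lambda^*\le c_Q$ can thus be arbitrarily large.

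If $\omega<\gamma$, the homogeneous function $V$ still shows that one node is synchronized by every gain above $1$. Now take a ring of four nodes, in which node $j$ listens to node $j-1$ with weight $\omega$ and has pinning gain $1+\gamma-\omega$. It has the equilibrium $z^j=\mathrm i^j$, so $\Lambda^*\ge1+\gamma-\omega>1$. Hence the sharp bound cannot in general be found by testing one pinned node.
\end{exa}

\begin{rem}
Suppose that $\F$ is odd and that the nodes are split into two groups by signs $\varsigma_i=\pm1$. Consider the pinned form of the anti-synchronization model in \cite{LLC},
\[
\dot z^i=\F(z^i)+\sum_{j\ne i}w_{ij}(t)[\varsigma_i\varsigma_jz^j-z^i]+w_{i0}(t)[\varsigma_is(t)-z^i].
\]
The usual substitution $\hat z^i=\varsigma_iz^i$ \cite{Altafini} turns it into (\ref{general}). So Theorems \ref{above}--\ref{fixed} hold for the errors $z^i-\varsigma_is(t)$, with the mismatch acting on these errors and with the same $\Lambda^*$.
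\end{rem}

\section{Conclusions}

In this paper, we have shown that, for dissipative nodes with identity inner coupling and an ergodic target, the convex exponent is the sharp bound on the pinning rate for robust global synchronization of all time-varying directed networks. It is also the sharp bound for uniform synchronization of constant, strongly connected networks of identical nodes. The quadratic forms of the QUAD condition can miss this bound by any amount, while convex functions approach it.

The bound concerns the worst network, and a particular network may synchronize below it. The failing networks of Theorem \ref{below} use time-varying weights and a small mismatch. We have not determined when the mismatch can be removed or the weights kept bounded. General inner coupling and networks without a leader are not covered.

\end{document}
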